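# Limit Prices and Efficiency Loss in Stackelberg Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study markets whose participants commit to quantities one at a time, each observing the earlier choices. Utilities are concave, costs are convex, and capacities are finite. The market supply or demand curve has slopes bounded away from zero and infinity, and equilibria are pure and subgame perfect.

Our two main results concern large markets, where individual capacities vanish and total capacity converges. First, we characterize the interior prices that are limits of equilibrium prices along some sequence of finite markets approaching a given limit market. They are the prices at which each participant can be assigned at most his price taking quantity, and still earn what he would earn if the remainder of the market turned competitive. Second, for every such curve we give an exact formula for the worst case fraction of the maximal aggregate surplus retained in the limit. For affine curves this fraction is $2/3$, although every participant is negligible.

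For finite markets with convex supply or concave demand, the formula gives the worst case to within a factor of 16. For affine curves the finite worst case lies between $5/21$ and $0.64$, so the $2/3$ guarantee for simultaneous play does not extend to all sequential markets.

## 1 Introduction

In Stackelberg competition, participants choose quantities in turn, and one price then clears the market. The model is the sequential counterpart of Cournot competition, and is the natural one when capacity is built or contracts are signed in public view. It has an *oligopoly* version, with strategic producers, and an *oligopsony* version, with strategic consumers. We treat both.

We ask which prices such a market can support, and how much aggregate surplus it can lose. For simultaneous play, Johari and Tsitsiklis [8] sought guarantees that depend on the market curve and not on the participants' costs or utilities. They proved that an affine curve guarantees $2/3$ of the maximal surplus; their worst case has one large participant and many small ones. They also bounded the loss by $1/(2N+1)$ for $N$ identical participants facing differentiable convex supply or concave demand. Tsitsiklis and Xu [12] gave bounds for convex demand.

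Work on long sequences of movers has mostly concerned identical firms with special costs, and has found competitive limits. Boyer and Moreaux [4], Anderson and Engers [1], and Hinnosaar [7] study constant marginal costs. Robson [11] treats U-shaped average costs, and Badev, Pavlov, and Zlatanov [2] treat linear and quadratic costs. Hinnosaar also shows that individual quantities are sensitive to small changes in demand. We allow arbitrary heterogeneous convex costs, and we keep total capacity finite, so that rents survive in the limit. We know of no earlier description of the limit prices, or of the worst case efficiency, in this setting.

Several ideas used here have earlier sources. Paes Leme, Syrgkanis, and Tardos [10] studied the worst case efficiency of sequential versions of simultaneous games. Green [5] and Levine and Pesendorfer [9] showed that small agents need not be strategically negligible when actions are observed exactly. A threshold that makes every agent pivotal underlies the provision point mechanism of Bagnoli and Lipman [3]. In our game nobody moves twice, and the rules contain no threshold. One is created by backward induction, starting from a vanishing group of last movers.

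Section 2 develops the theory for oligopsony, for any supply curve with slopes bounded away from zero and infinity. Theorem 3 characterizes the interior limit prices. Its sufficiency part keeps the supply curve fixed, chooses the approximating utilities, and controls *all* pure equilibria of the resulting games. With smooth, strongly concave utilities and interior demands, the limit prices include a whole interval. Theorem 9 gives the exact worst case efficiency of large markets, and Theorem 10 and Example 2 treat finite markets with convex supply. Section 3 transfers the results to oligopoly.

## 2 Stackelberg Oligopsony

There are $N$ consumers of one resource. Consumer $n$ chooses $x_n\in[0,k_n]$ and receives the payoff $\pi_n=U_n(x_n)-Px_n$, where $P=p(\sum_j x_j)$. The following assumptions hold throughout the section.

**Assumption 1** *We have $p(0)\ge0$, and there are constants $0<\alpha\le\beta$ with $\alpha(s'-s)\le p(s')-p(s)\le\beta(s'-s)$ for all real $s<s'$.*

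**Assumption 2** *Each $U_n$ is continuous and concave on $[0,k_n]$, with $U_n(0)=0$ and slopes in $[0,L]$. Here $L>p(0)$ is a fixed constant.*

The values of $p$ at negative arguments serve only for bookkeeping. Let $q=p^{-1}$, and let $\Psi(\lambda)=\int_{p(0)}^\lambda q$ be the suppliers' surplus at price $\lambda$. The *aggregate surplus* is
$$W=\sum_nU_n(x_n)-\int_0^{q(P)}p(s)\,ds=\Psi(P)+\sum_n\pi_n .$$

A price taker earns $\phi_n(\lambda)=\max_y\{U_n(y)-\lambda y\}$. Let $d_n(\lambda)$ be the least maximizer. The largest maximizer is then the left limit $d_n(\lambda-)$, and $\phi_n(\lambda)=\int_\lambda^\infty d_n$. Write $D_n=\sum_{j\le n}d_j$ and $\Phi=\sum_{j\le N}\phi_j$. By concave programming duality, the maximal aggregate surplus is
$$W^*=\min_\lambda\{\Psi(\lambda)+\Phi(\lambda)\}.\tag{1}$$

The consumers move in the order $N,N-1,\dots,1$, observing all earlier choices. Let $G(n,S)$ be the game played by consumers $n,\dots,1$ when the quantity $S\in\mathbb R$ is already committed. The market itself is $G(N,0)$. An *equilibrium* always means a pure subgame perfect equilibrium; strategies may depend on the whole history.

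The *competitive price* $\kappa_n(S)$ of $G(n,S)$ is the minimizer of $\Psi(\lambda)-S\lambda+\sum_{j\le n}\phi_j(\lambda)$. Taking right derivatives gives
$$\lambda\ge\kappa_n(S)\iff S+D_n(\lambda)\le q(\lambda).\tag{2}$$

**Proposition 1** *Every $G(n,S)$ has an equilibrium. Moreover:*

1. *If $S<\tilde S$, no equilibrium price of $G(n,S)$ exceeds an equilibrium price of $G(n,\tilde S)$.*
2. *An equilibrium of $G(n,S)$ with price $P$ has $x_j\le d_j(P-)$ for all $j\le n$, and $P\le\kappa_n(S)$.*
3. *If $y\in[0,k_n]$ and $S+y+D_{n-1}(\lambda)\le q(\lambda)$, then $\pi_n\ge U_n(y)-\lambda y$ in every equilibrium of $G(n,S)$.*

*Proof.* A finite horizon game of perfect information with compact action sets and continuous payoffs has a pure subgame perfect equilibrium [6].

Claim 1 follows from the usual increasing differences argument, by induction from $n=0$. Let $Y,\tilde Y$ be the totals after consumer $n$ moves in the two equilibria, and let $P,\tilde P$ be the prices. If $Y<\tilde Y$, the induction hypothesis applies. Otherwise $S<\tilde S\le\tilde Y\le Y$. From $S$, the consumer can stop just short of $\tilde Y$ and pay at most $\tilde P$. Hence
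$$U_n(Y-S)-(Y-S)P\ge U_n(\tilde Y-S)-(\tilde Y-S)\tilde P .$$
If $Y=\tilde Y$, this gives $P\le\tilde P$. If $Y>\tilde Y$, he can also stop just short of $Y$ from $\tilde S$. Adding the two resulting inequalities gives
$$(\tilde S-S)(P-\tilde P)\le[U_n(Y-S)-U_n(\tilde Y-S)]-[U_n(Y-\tilde S)-U_n(\tilde Y-\tilde S)]\le0,$$
where the last step uses concavity.

By Claim 1, buying less never raises the price, so $x_j\le d_j(P-)$. For $\lambda<P$ we then have $q(\lambda)<q(P)\le S+D_n(\lambda)$, and (2) gives Claim 2. In Claim 3, the choice $y$ leads to a price of at most $\kappa_{n-1}(S+y)\le\lambda$. □

The next proposition is a competitive limit theorem for markets with a fixed finite set of marginal utilities. We will also use it to control play off the equilibrium path.

**Proposition 2** *Suppose the utilities are piecewise linear, with slopes in a finite set $\Lambda$ whose distinct points are at least $\gamma$ apart. Suppose each capacity is at most $k\le\gamma/(2\beta)$, and total capacity is at most $K$. Then every equilibrium price $P$ of every $G(n,S)$ satisfies*
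$$\kappa_n(S)-P\le2\beta k\,e^{2\beta K/\gamma}.\tag{3}$$
*If one further consumer, with utility $vx$ and capacity $\delta\ge k$, is inserted anywhere in the order, then (3) still holds whenever $P\notin[v-3\beta\delta,v)$.*

*Proof.* Fix $\lambda\ge P$. Put $\sigma=\lambda-P$, $e_j=(d_j(\lambda)-x_j)^+$, and $E_j=\sum_{i\le j}e_i$. Since $q(P)+E_j\le q(\lambda+\beta E_j)$, condition (2) gives $\kappa_n(S)\le\lambda+\beta E_n$. For the same reason, a consumer with $e_j>0$ can buy $x_j+e_j$ at a price of at most $\lambda+\beta E_j$.

Let $\lambda+\gamma_j$ be that consumer's smallest slope above $\lambda$. The deviation is unprofitable, so $\gamma_je_j\le k_j(\sigma+\beta E_j)$. Equivalently,
$$(\sigma+\beta E_j)(1-\beta k_j/\gamma_j)\le\sigma+\beta E_{j-1}.\tag{4}$$

We will choose $\lambda\le P+\beta k$. The additional consumer then has either $e_j=0$ or $\gamma_j\ge2\beta\delta$.

If $\Lambda$ misses $(P,P+\beta k]$, take $\lambda=P$. Every factor $1-\beta k_j/\gamma_j$ is positive and $\sigma=0$, so $E_n=0$.

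Otherwise take $\lambda\in\Lambda\cap(P,P+\beta k]$. The ordinary consumers have $\gamma_j\ge\gamma$. Iterating (4), with $(1-s)^{-1}\le e^{2s}$ for $0\le s\le1/2$, gives (3). □

We now define large markets. Let $\mathcal U$ be the set of functions on $[0,1]$ that satisfy Assumption 2, with the supremum norm. A *limit market* is a measurable map $t\mapsto u_t\in\mathcal U$ on an interval $[0,K]$, extended by zero. The index $t$ is the capacity of the consumers who have yet to move.

A finite market is represented by a step function. Put $t_n=k_1+\dots+k_n$, and let $u_t(y)=U_n(k_ny)/k_n$ on $(t_{n-1},t_n]$. Finite markets $u^i$ *converge* to $u$ if their largest capacity tends to zero, their total capacity tends to $K$, and $\int\|u^i_t-u_t\|\,dt\to0$.

Define $\phi_t$, $d_t$, $D(t,\lambda)=\int_0^td_s(\lambda)\,ds$, $\Phi$, $W^*$, and $\kappa(t,S)$ as before, with integrals in place of sums. By (2), $\kappa$ is nondecreasing and $\beta$-Lipschitz in each argument. Along a convergent sequence we have $W_i^*\to W^*$. We also have $\kappa^i\to\kappa$ uniformly, because the functions being minimized are $(1/\beta)$-strongly convex and differ by at most $\int\|u^i_t-u_t\|\,dt$.

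Given a price $P$ and a measurable $x:[0,K]\to[0,1]$, write
$$X(t)=\int_0^tx(s)\,ds,\qquad H(t)=\kappa\bigl(t,\,q(P)-X(t)\bigr),\qquad z(\lambda)=q(\lambda)-q(P).$$
Thus $H(t)$ is the price that would result if the consumers in $[0,t]$ became price takers. Condition (2) now reads
$$\lambda<H(t)\iff D(t,\lambda)>X(t)+z(\lambda).\tag{5}$$
Call the pair $(P,x)$ *sustainable* if, for almost every $t$,
$$x(t)\le d_t(P-)\qquad\text{and}\qquad u_t(x(t))-Px(t)\ge\phi_t(H(t)).\tag{6}$$
The first inequality and (5) imply $H(t)\ge P$. Call $P$ a *sustainable price* if some sustainable pair $(P,x)$ clears the market, that is, $X(K)=q(P)$.

**Theorem 3** *Let $u$ be a limit market.*

1. *If finite markets converge to $u$, every limit point of their equilibrium prices is a sustainable price.*
2. *If $P\in(p(0),L)$ is a sustainable price, there are finite markets converging to $u$, with the same function $p$, along which every choice of equilibrium prices converges to $P$.*

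*Proof.* We use four lemmas. The first proves Claim 1 and also records the limiting payoffs.

**Lemma 4** *Take equilibria of finite markets converging to $u$, with prices $P_i\to P$. There are a sustainable pair $(P,x)$ with $X(K)=q(P)$, and a function $\pi(t)\ge\phi_t(H(t))$, such that $W_i\to\Psi(P)+\int_0^K\pi$ along a subsequence.*

*Proof of Lemma.* Let $x^i(t)$ and $\pi^i(t)$ be the quantities and payoffs per unit of capacity. Pass to a subsequence along which these bounded functions converge weakly to $x$ and $\pi$, and $u^i_t\to u_t$ almost everywhere. Then $X^i\to X$ uniformly, $X(K)=q(P)$, and $W_i$ has the stated limit.

By Proposition 1, consumer $n$ can buy any feasible quantity at a price of at most $\kappa_{n-1}(q(P_i)-X^i(t_n)+k_n)$. This bound converges uniformly to $H(t)$, where $t$ is his position. Hence $\pi(t)\ge\phi_t(H(t))$ almost everywhere.

Concave integral functionals are weakly upper semicontinuous, so $\pi(t)\le u_t(x(t))-Px(t)$ almost everywhere. Finally, $x^i(t)\le d^i_t(P_i-)$, and limits of maximizers are maximizers. Thus $x(t)\le d_t(P-)$. □

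For Claim 2 we track two numbers in a finite market. Let $T_n(P)$ be the supremum of those $S$ for which $G(n,S)$ has an equilibrium price of at most $P$. Then $q(P)-t_n\le T_n(P)\le q(P)$. By Proposition 1, every equilibrium price is at most $P$ when $S<T_n(P)$.

Let $B_n(P)$ be the infimum of all equilibrium prices above $P$ in the games $G(n,S)$, $S\in\mathbb R$. This number is nondecreasing in $n$, because an equilibrium restricts to an equilibrium of its continuation. When $B_n(P)>P$, crossing the threshold $T_n(P)$ makes the price jump.

**Lemma 5** *Suppose $B_{n-1}(P)\ge\lambda>P$, and $y\in[0,k_n]$ satisfies $U_n(y)-Py\ge\phi_n(\lambda)$. Then $T_n(P)\ge T_{n-1}(P)-y$.*

*Proof of Lemma.* Let $S<T_{n-1}(P)-y$, and suppose an equilibrium of $G(n,S)$ has a price above $P$. That price is at least $\lambda$, and $x_n\ge T_{n-1}(P)-S>y$.

The concave function $f(w)=U_n(w)-Pw$ satisfies $f(y)\ge\phi_n(\lambda)\ge\pi_n$ and $f(x_n)>\pi_n$. Hence $f(w)>\pi_n$ for $y<w<T_{n-1}(P)-S$. Such a choice $w$ leads to a price of at most $P$, so it is a profitable deviation. □

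We next create a jump with a small group of last movers. A *block* is a set of consecutive consumers who share one utility in $\mathcal U$. We specify it by its aggregate utility, and may divide it into consumers as finely as we wish. Put $c=63/\alpha$.

**Lemma 6** *Fix $P\in(p(0),L)$ and $A\ge1$. For small $\eta>0$ there is a group of total capacity $O(\eta)$, made of two piecewise linear blocks and one consumer with utility $Px$ and capacity $\delta=30\eta/\alpha$, with the following property. For some $M=O(\eta)$ and every sufficiently fine division of the blocks, the resulting $n_0$ consumers satisfy*
$$T_{n_0}(P)\ge q(P)-M-c\eta,\qquad B_{n_0}(P)\ge P+A\eta,\qquad D_{n_0}(\lambda)\ge M\quad\text{for }\lambda<L.$$
*The implied constants depend only on $A$ and $\alpha$.*

*Proof of Lemma.* The last block has slope $P-\eta$ and capacity $\delta$. By Proposition 2, we may assume that its equilibrium prices are within $\eta/2$ of its competitive prices. The consumer with utility $Px$ moves just before it.

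We claim that no equilibrium of this consumer and the last block has a price in $[P-3\eta,P-2\eta]$. Suppose one does, and let him inherit $S$ and buy $x$. His payoff is at most $3\eta x$. The block's competitive price is at most $P-3\eta/2$, which is below its slope. That price therefore equals $p(S+x+\delta)$, so
$$p(S+x+\delta)\le P-3\eta/2 .$$
In particular $p(S+\delta)\le P-\eta$. By Proposition 1 he can earn $\eta\delta$ by buying $\delta$, and therefore $x\ge\delta/3$. But buying $x/2$ gives a price of at most
$$p(S+x/2+\delta)\le P-3\eta/2-\alpha\delta/6=P-13\eta/2 .$$
He would then earn at least $13\eta x/4>3\eta x$, a contradiction.

Put $P_0=P-3\eta$. For the consumers listed so far, we have shown $B(P_0)\ge P-2\eta$. Also $T(P_0)\ge q(P_0)-2\delta\ge q(P)-c\eta$.

The other block moves before them. Its aggregate utility has slope $L$ on $[0,M]$ and slope $P+2A\eta<L$ on $[M,M+E]$, where
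$$E=(2A/\alpha+c)\eta,\qquad M=(2A+2)E .$$
Buying $M$ at price $P_0$ gives this block exactly its price taking payoff at $P-2\eta$. Applying Lemma 5 to each of its members gives
$$T_{n_0}(P)\ge T_{n_0}(P_0)\ge q(P)-c\eta-M .$$

If $G(n_0,S)$ has an equilibrium price above $P$, then $S\ge T_{n_0}(P)$. Thus $S+M+E\ge q(P+2A\eta)$, and (2) gives $\kappa_{n_0}(S)\ge P+2A\eta$. For a fine division, Proposition 2 shows that the equilibrium price is at least $P+A\eta$. The bound on $D_{n_0}$ is immediate. □

The last lemma propagates this jump through the whole market.

**Lemma 7** *Let $(P,x)$ be sustainable, with $p(0)<P<L$ and $X(K)>0$. There are finite markets converging to $u$, and numbers $\varepsilon_i\to0$, such that every equilibrium price $P'$ of every game $G(N,S)$ in the $i$th market satisfies:*

1. *if $S\le q(P)-X(K)$, then $P'\le P$;*
2. *if $P'\notin[P-\varepsilon_i,P]$, then $P'\ge\kappa(K,S)-\varepsilon_i$.*

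*Proof of Lemma.* We first contract the market slightly, to gain some slack. Fix a small $\theta>0$, and put
$$r=1-\frac{\theta\alpha}{2\beta},\qquad A=\frac{2\beta(c+1)}{\theta}.$$
The slopes of $q$ lie in $[1/\beta,1/\alpha]$. Hence, for $h\ge A\eta$,
$$r\,z(P+h)-z(P+(1-\theta)h)\ge\frac{\theta h}{\beta}-\frac{(1-r)h}{\alpha}=\frac{\theta h}{2\beta}\ge(c+1)\eta.\tag{7}$$
Choose $\eta$ so small that the group of Lemma 6 has capacity below $\theta$, and
$$M+(c+1)\eta<(1-r)X(K).\tag{8}$$

That group moves last. Before it, place a continuum of capacity $rK$, whose member at position $rt$ has utility
$$v_t(y)=(1-\theta)u_t(y)+\theta Py .$$
His demand at price $P+(1-\theta)h$ is $d_t(P+h)$. Define
$$\lambda(t)=P+\max\{(1-\theta)(H(t)-P),\,A\eta\}.$$
For $v\in\mathcal U$ and $\lambda>P$, let $\xi(v,\lambda)$ be the least $y$ with $v(y)-Py\ge\max_w\{v(w)-\lambda w\}$. By (6), $\xi(v_t,\lambda(t))\le x(t)$ almost everywhere.

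The function $\xi$ is upper semicontinuous. If $v(w)-\lambda w$ has a positive maximizer, the defining inequality is strict there. By concavity it is strict at points arbitrarily near $\xi(v,\lambda)$, and strictness survives perturbation. If zero is the only maximizer, the maximizers of nearby problems tend to zero, and they bound $\xi$ from above.

Now approximate $v_t$, almost everywhere and in $L^1$, by step functions with piecewise linear values. For each approximation, divide the continuum and the blocks of Lemma 6 so finely that the right side of (3) tends to zero. Let $0=s_0<\dots<s_J=K$ be the division points, so that consumer $n_0+j$ has capacity $r(s_j-s_{j-1})$.

By Proposition 2 and the uniform convergence of competitive prices, there is an error $\omega\to0$ with the following property. Every equilibrium price above $P$, in every subgame, is within $\omega$ of the competitive price computed with the unapproximated utilities $v_t$.

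Let $y_j$ be the capacity of consumer $n_0+j$ multiplied by $\xi$, evaluated at his utility and the price $\lambda(s_{j-1})-\omega$. Upper semicontinuity of $\xi$ and dominated convergence show that a sufficiently good approximation has $\omega<A\eta$ and
$$y_1+\dots+y_j\le rX(s_j)+\eta\qquad\text{for all }j.\tag{9}$$
We prove by induction on $j$ that
$$T_{n_0+j}(P)\ge q(P)-M-c\eta-(y_1+\dots+y_j),\qquad B_{n_0+j}(P)\ge\lambda(s_j)-\omega.\tag{10}$$

The first inequality holds for $j=0$. By Lemma 5, the two inequalities at $j$ give the first at $j+1$. It remains to derive the second from the first.

If $\lambda(s_j)=P+A\eta$, use Lemma 6 and the monotonicity of $B_n$. Otherwise, consider an equilibrium of $G(n_0+j,S)$ with a price above $P$. Then $S\ge T_{n_0+j}(P)$. Take any $h$ with $A\eta<h<H(s_j)-P$. By (5), $D(s_j,P+h)>X(s_j)+z(P+h)$, which also forces $P+h<L$. At the price $P+(1-\theta)h$, the committed quantity plus the unapproximated demand is at least
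$$S+M+rD(s_j,P+h)>q(P)+r\,z(P+h)-(c+1)\eta\ge q(P+(1-\theta)h).$$
Here we used (9) and then (7). Letting $h$ increase to $H(s_j)-P$ shows that the unapproximated competitive price is at least $\lambda(s_j)$. This proves (10).

At $j=J$, (8)–(10) give $T_N(P)>q(P)-X(K)$, which is the first assertion. Now let $\theta\to0$, with ever better approximations. The markets converge to $u$, because translation and dilation are continuous in $L^1$. The second assertion follows from Proposition 2, whose excluded interval is $[P-3\beta\delta,P)$, and from the uniform convergence of competitive prices. □

To finish the proof of the theorem, apply Lemma 7 with $X(K)=q(P)>0$ and $S=0$. Since $\kappa(K,0)=H(K)\ge P$, every equilibrium price lies in $[P-\varepsilon_i,P]$. □

In smooth markets the sustainable prices are never just the competitive one. The reason is familiar from repeated games: a small reduction in quantity has a second order cost, while a change in price has a first order effect.

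**Corollary 8** *Let $P^*=\kappa(K,0)$. Suppose each $u_t$ is twice continuously differentiable, with $\mu_1\le-u_t''\le\mu_2$ and $\delta\le d_t(P^*)\le1-\delta$, for positive constants $\mu_1,\mu_2,\delta$. Then every $P\le P^*$ sufficiently close to $P^*$ is a limit price in the sense of Claim 2 of Theorem 3.*

*Proof.* Put $x(t)=d_t(P)-\gamma t$, where $\gamma K^2/2=D(K,P)-q(P)$. This allocation clears the market, and $\gamma\downarrow0$ as $P\uparrow P^*$. The price $H(t)$ solves
$$z(H(t))+D(t,P)-D(t,H(t))=\gamma t^2/2 .$$
Hence
$$\frac{\gamma t^2}{2(1/\alpha+K/\mu_1)}\le H(t)-P\le\frac{\beta\gamma K^2}{2}.$$
For $P$ near $P^*$, the quantity $x(t)$ is feasible, and $\phi_t(P)-\phi_t(H(t))\ge(\delta/2)(H(t)-P)$. Buying $x(t)$ instead of $d_t(P)$ costs at most $\mu_2\gamma^2t^2/2$. Thus (6) holds for small $\gamma$. Finally, positive demand at $P^*$ implies $p(0)<P^*<L$. □

**Example 1** Let $p(s)=s$, $K=L=1$, and $u_t(y)=y-y^2/2$. The competitive price is $1/2$, and the monopsony price is $1/3$. Put $h(t)=(H(t)-P)/(1-P)$. Then $(1+t)h(t)=t-X(t)/(1-P)$, and (6) becomes
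$$0\le\frac{d}{dt}\bigl[(1+t)h\bigr]\le\sqrt{2h-h^2},\qquad h(0)=0 .$$
Separating variables gives $h(1)\le\bar h$, where
$$\int_0^{\bar h}\frac{dh}{\sqrt{2h-h^2}-h}=\ln2,\qquad\bar h\approx0.166 .$$
Every value in $[0,\bar h]$ is attained, by waiting at zero and then following the upper bound. Market clearing says that $h(1)=(1/2-P)/(1-P)$. The limit prices therefore form the interval $[\underline P,1/2]$, where $\underline P=(1/2-\bar h)/(1-\bar h)\approx0.401$. □

We turn to efficiency. For $P<H$, define
$$m(P,H)=\int_P^H\frac{q(\lambda)-q(P)}{\lambda-P}\,d\lambda,$$
and let
$$\rho=\inf\left\{\frac{\Psi(P)+(H-P)\,m(P,H)}{\Psi(H)}\ :\ p(0)<P<H\le L,\ \ m(P,H)\le q(P)\right\}.\tag{11}$$
Letting $H\downarrow P$ shows that $\rho\le1$. The next proof identifies $m(P,H)$ as the quantity that must be conceded to late movers at price $P$ to support a threat of price $H$.

**Theorem 9** *If finite markets converge to a limit market with $W^*>0$, then every choice of equilibria satisfies*
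$$\liminf_i\,W_i/W_i^*\ge\rho .$$
*The bound is tight for every $p$ and $L$: given $\varepsilon>0$, there is such a sequence along which every choice of equilibria satisfies $\limsup_iW_i/W_i^*\le\rho+\varepsilon$. If $p$ is affine, then $\rho=2/3$.*

*Proof.* Pass to a subsequence that attains the lower limit and has convergent prices, and apply Lemma 4. Let $\bar H(t)=\max_{s\le t}H(s)$ and $\hat H=\bar H(K)$. If $\hat H=P$, the limiting surplus is at least $\Psi(P)+\Phi(P)\ge W^*$. So assume $\hat H>P$.

For $P<\lambda<\hat H$, let $\tau(\lambda)=\max\{t:\bar H(t)\le\lambda\}$. There are points $t\downarrow\tau(\lambda)$ with $H(t)>\lambda$, so (5) gives
$$D(\tau(\lambda),\lambda)\ge X(\tau(\lambda))+z(\lambda).\tag{12}$$
In particular, $\hat H\le L$.

We first bound quantities. Put $e_t(\lambda)=(d_t(\lambda)-x(t))^+$. Restricting a price taker to quantities of at least $x(t)$ gives
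$$\phi_t(\mu)\ge u_t(x(t))-\mu x(t)+\int_\mu^\infty e_t(\lambda)\,d\lambda .$$
Take $\mu=\bar H(t)$ and use (6). We obtain $(\bar H(t)-P)\,x(t)\ge\int_{\bar H(t)}^\infty e_t$, and hence
$$x(t)\ge\int_{\bar H(t)}^\infty\frac{e_t(\lambda)}{\lambda-P}\,d\lambda.\tag{13}$$
If $\bar H(t)=P$, this holds because the integrand vanishes. By (12), $\int_0^{\tau(\lambda)}e_t(\lambda)\,dt\ge z(\lambda)$. Integrating (13) over $t\le\tau(\mu)$ and exchanging the integrals therefore yields
$$X(\tau(\mu))\ge m(P,\mu)\qquad\text{for }P<\mu<\hat H.\tag{14}$$
It follows that $q(P)\ge m(P,\hat H)>0$, so $(P,\hat H)$ is admissible in (11).

We next bound payoffs. By Lemma 4, (12), and (14),
$$\begin{aligned}
\int_0^K\pi(t)\,dt\ge\int_0^K\phi_t(\bar H(t))\,dt&=\Phi(\hat H)+\int_P^{\hat H}D(\tau(\lambda),\lambda)\,d\lambda\\
&\ge\Phi(\hat H)+\int_P^{\hat H}\bigl[m(P,\lambda)+z(\lambda)\bigr]\,d\lambda\\
&=\Phi(\hat H)+(\hat H-P)\,m(P,\hat H).
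\end{aligned}$$
The last step holds because the integrand is the derivative of $(\lambda-P)m(P,\lambda)$. The limiting surplus is thus at least $\rho\Psi(\hat H)+\Phi(\hat H)$, which is at least $\rho W^*$ by (1).

For tightness we build a limit market that we call a *ladder*. Fix $p(0)<P<H\le V\le L$ and a small $\gamma>0$. For $j\ge0$, put
$$\lambda_j=P+(H-P)(1+\gamma)^{-j},\qquad z_j=z(\lambda_j).$$
Block $j$ has slope $V$ on its first $\gamma z_j$ units, and slope $\lambda_j$ on a further $z_j$ units. The blocks move in the order $0,1,2,\dots$, and their total capacity is finite. Assign $\gamma z_j$ to block $j$, uniformly over its members.

At any price below $\lambda_{j+1}$, every consumer demands at least his assignment, and block $j+1$ demands $z_{j+1}$ more. By (5), $H(t)\ge\lambda_{j+1}$ throughout block $j$. Condition (6) then follows from the identity
$$\gamma z_j(\lambda_{j+1}-P)=z_j(\lambda_j-\lambda_{j+1}).$$
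As $\gamma\to0$, the total assignment $X_\gamma=\gamma\sum_jz_j$ is a Riemann sum that tends to $m(P,H)$. Meanwhile the total capacity tends to infinity. For small $\gamma$, the competitive price is therefore at least $P$ whenever $S\ge0$.

Choose $(P,H)$ within $\varepsilon/2$ of the infimum in (11). Lowering $H$ slightly, we may assume $m(P,H)<q(P)$. Take $V=H$. Just before the ladder, place a block with slope $H$ and capacity $q(H)$, and assign it nothing. This is sustainable, because $H(t)\ge H$ on that block. Apply Lemma 7, with $H$ in the role of $L$.

In front of the resulting markets, place a finely divided block with slope $P+\gamma$ and capacity $q(P)-X_\gamma>0$. Whatever this block does, Lemma 7 puts the price in $[P-\varepsilon_i,P]$. Each of its members can earn $\gamma k_n$, so he buys at least $\gamma k_n/(\gamma+\varepsilon_i)$. The other consumers therefore buy $X_\gamma+o(1)$ in total, at marginal utilities of at most $H$. Hence
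$$\limsup_iW_i\le\Psi(P)+\gamma q(P)+(H-P)X_\gamma .$$
The block with slope $H$ ensures $W^*\ge\Psi(H)$. A small enough $\gamma$ proves tightness.

Finally, if $p$ is affine, the ratio in (11) equals $(Q^2+2m^2)/(Q+m)^2$, where $Q=q(P)$. Its minimum is $2/3$, attained at $m=Q/2$. □

The worst case for simultaneous play in [8] relies on a consumer with half of the market. Under sequential play, negligible consumers can cause the same loss. The next theorem shows that, when supply is convex, large consumers can lower the guarantee by only a constant factor.

**Theorem 10** *Suppose $p$ is convex on $[0,\infty)$. Every equilibrium of every finite market satisfies $W\ge(\rho/16)\,W^*$. If $p$ is affine, then $W\ge(5/21)\,W^*$.*

*Proof.* Let $P$ be the price. Put $X_n=\sum_{j\le n}x_j$ and $\Pi=\sum_n\pi_n$, and define
$$H_n=\max_{0\le j\le n}\kappa_j(q(P)-X_j),\qquad H=H_N .$$
Thus $H_0=P$. Proposition 1 and (2) give
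$$\pi_n\ge\phi_n(H_n).\tag{15}$$
If $H=P$, we are done by (1), so assume $H>P$. Put $e_n(\lambda)=(d_n(\lambda)-x_n)^+$. The derivation of (13) gives
$$x_n\ge\int_{H_n}^\infty\frac{e_n(\lambda)}{\lambda-P}\,d\lambda.\tag{16}$$

Suppose $\Delta_n=H_n-H_{n-1}>0$. For $H_{n-1}\le\lambda<H_n$, put
$$y_n(\lambda)=X_n+z(\lambda)-D_{n-1}(\lambda).$$
By (2), $x_n\le y_n(\lambda)<d_n(\lambda)$. Since $y_n$ is increasing, the slopes of $U_n$ on $[0,y_n(\lambda)]$ are at least $H_n$. It also follows that $H_n\le L$. Consumer $n$ can buy $y_n(\lambda)$ at a price of at most $\lambda$, so
$$\pi_n\ge(H_n-\lambda)\,y_n(\lambda),\qquad(\lambda-P)\,x_n\ge(H_n-\lambda)\,(y_n(\lambda)-x_n).\tag{17}$$

Let $c_n$ be the midpoint of $[H_{n-1},H_n]$. We have $z\le y_n-x_n+\sum_{j<n}e_j$, so the second inequality in (17) gives
$$\int_{H_{n-1}}^{c_n}\frac{z(\lambda)}{\lambda-P}\,d\lambda\le x_n+\sum_{j<n}\int_{H_{n-1}}^{c_n}\frac{e_j(\lambda)}{\lambda-P}\,d\lambda .$$
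Sum over $n\le\ell$. By (16), the right sides total at most $2X_\ell$. Since $z$ is concave, $z(\lambda)/(\lambda-P)$ is nonincreasing, so the left sides total at least $m(P,H_\ell)/2$. Thus $X_\ell\ge m(P,H_\ell)/4$.

Next, (15) gives $\Pi\ge\Phi(H)+\sum_n(\Delta_n/2)D_{n-1}(c_n)$. The first inequality in (17) gives $\Pi\ge\sum_n(\Delta_n/2)y_n(c_n)$. Averaging these bounds, and applying Jensen's inequality to $z$, we obtain
$$\begin{aligned}
\Pi&\ge\tfrac12\Phi(H)+\tfrac14\sum_n\Delta_n\bigl(X_n+z(c_n)\bigr)\\
&\ge\tfrac12\Phi(H)+\tfrac14\int_P^H\bigl[\tfrac14m(P,\lambda)+z(\lambda)\bigr]\,d\lambda\\
&=\tfrac12\Phi(H)+\tfrac1{16}(H-P)\,m(P,H)+\tfrac3{16}\int_P^Hz(\lambda)\,d\lambda .
\end{aligned}$$
If $m(P,H)\le q(P)$, then (1) and (11) give $W\ge(\rho/16)W^*$. Otherwise, the identity $\Psi(H)=\Psi(P)+(H-P)q(P)+\int_P^Hz$ gives $W\ge W^*/16$.

If $p$ is affine with slope $a$, put $Q=q(P)$ and $h=(H-P)/a$. By the Cauchy–Schwarz inequality,
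$$W\ge\tfrac a2\bigl(Q^2+\tfrac5{16}h^2\bigr)+\tfrac12\Phi(H)\ge\tfrac5{21}\Bigl(\tfrac a2(Q+h)^2+\Phi(H)\Bigr)\ge\tfrac5{21}W^*.\qquad\square$$

The constant factor cannot be removed altogether, even for affine supply.

**Example 2** Let $p(s)=s$ and $L=16$. Take the ladder with $P=10$, $H=12$, $V=16$, and $\gamma=0.01$. Its total assignment is $2.02$. Before it, place a block with slope $16$ on one unit and slope $14$ on a second unit, and assign this block one unit. Its payoff is $6$, which equals its price taking payoff at $12$, so the pair is sustainable. Apply Lemma 7. The resulting finite markets hold the price at or below $10$ whenever they inherit at most $6.98$.

Before them, place one consumer with slope $16$ and capacity $16$. Suppose he inherits $4.8$. He can earn at least $6\cdot2.18=13.08$ by keeping the price at or below $10$. If he instead buys $y$ and the price exceeds $10$, that price is at least $\lambda-\varepsilon_i$, where $\lambda=\kappa(K,4.8+y)$. By (2),
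$$y\le\begin{cases}\lambda-10.8,&\lambda<12;\\ \lambda-8.8,&12\le\lambda<14;\\ \lambda-7.8,&14\le\lambda<16.\end{cases}$$
In every case, including $\lambda\ge16$, we have $(16-\lambda)y\le12.96$. For large $i$ he therefore keeps the price at or below $10$. By Proposition 1, the same holds when he inherits less.

Finally, add a first mover with slope $10.01$ and capacity $4.8$. As in the proof of Theorem 9, the price tends to $10$, and the first mover buys $4.8-o(1)$. Every equilibrium thus has
$$W\le50+0.048+6\cdot5.2+o(1)=81.248+o(1),$$
whereas $W^*\ge128$. For large $i$, every equilibrium retains less than $0.64$ of the maximal surplus. A change of units and a shift of prices give the same ratio for any affine $p$. □

## 3 Stackelberg Oligopoly

Now let producers choose outputs $x_n\in[0,k_n]$ in the order $N,\dots,1$. Producer $n$ earns $x_n\tilde p(\sum_jx_j)-C_n(x_n)$, where $\tilde p$ is the inverse demand curve. As in [8], we let $\tilde p$ take negative values at large outputs.

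**Assumption 3** *The difference quotients of $\tilde p$ lie in $[-\beta,-\alpha]$, where $0<\alpha\le\beta$, and $0<\tilde p(0)\le\Gamma$ for a fixed constant $\Gamma$.*

**Assumption 4** *Each $C_n$ is continuous and convex, with $C_n(0)=0$ and slopes in $[0,\Gamma]$.*

Let $Q=\tilde p^{-1}$ be the demand curve, and let $CS(P)=\int_P^{\tilde p(0)}Q$ be consumer surplus. Limit markets $t\mapsto c_t$, and convergence to them, are defined as in Section 2.

Call $P$ *sustainable* if $Q(P)$ can be divided into outputs $x(t)$, none exceeding the largest price taking output at $P$, such that almost everywhere
$$Px(t)-c_t(x(t))\ge\max_y\{H(t)y-c_t(y)\}.$$
Here $H(t)$ is the market clearing price when the earlier movers keep their outputs and the producers in $[0,t]$ act as price takers. Define
$$\tilde m(P,c)=\int_c^P\frac{Q(\lambda)-Q(P)}{P-\lambda}\,d\lambda,\qquad\tilde\rho=\inf\frac{CS(P)+(P-c)\,\tilde m(P,c)}{CS(c)},$$
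where the infimum is over $0\le c<P<\tilde p(0)$ with $\tilde m(P,c)\le Q(P)$.

**Theorem 11** *Under Assumptions 3 and 4, the following hold for pure subgame perfect equilibria.*

1. *A price $P\in(0,\tilde p(0))$ is a limit of equilibrium prices, along some sequence converging to a given limit market, if and only if it is sustainable. The sequence can then be chosen so that all its equilibrium prices converge to $P$.*
2. *Over convergent sequences with positive limiting maximal surplus, the infimum of $\liminf_iW_i/W_i^*$ is exactly $\tilde\rho$. For affine demand, $\tilde\rho=2/3$.*
3. *If $\tilde p$ is concave, the infimum of $W/W^*$ over finite markets with $W^*>0$ lies in $[\tilde\rho/16,\tilde\rho]$. For affine demand it lies in $[5/21,\,0.64]$.*

*Proof.* We use the change of variables of [8, Theorem 15]. Put $p=\Gamma-\tilde p$, $U_n(x)=\Gamma x-C_n(x)$, and $L=\Gamma$. Assumptions 1 and 2 hold, and every utility satisfying Assumption 2 arises in this way. Each quantity vector gives the same payoffs and the same aggregate surplus in both models, so the equilibria coincide. An oligopoly price $P$ corresponds to the oligopsony price $\Gamma-P$, and $\Psi(\Gamma-P)=CS(P)$. The claims are now Theorems 3, 9, and 10, together with Example 2. □

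## 4 Conclusion

When quantities are chosen in sequence and observed exactly, small size does not make participants price takers. What it guarantees is weaker: each participant earns at least his competitive payoff in the market that remains when he moves. For curves with slopes bounded away from zero and infinity, this condition determines the interior limit prices and the worst case efficiency of large markets.

Three questions remain open. We have not found the exact worst case for finite markets with an affine curve, only that it is positive and below $2/3$. Theorem 3 ranges over all sequences approaching a limit market, and does not say which sustainable price a prescribed sequence, such as exact replicas, selects. Finally, we have not treated mixed strategies or noisy observation of earlier moves.
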